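\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\one}{\bm{1}}
\newcommand{\tW}{\tilde{W}}

\title{\LARGE\bf Two-timescale EXTRA with Asymmetric Mixing:\\
Optimal Communication Complexity for\\ Smooth Non-convex Optimization}
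\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Farokhi and Pu proved that Two-timescale EXTRA finds an $\epsilon$-stationary point of a smooth non-convex distributed problem in $\mathcal O(1/\epsilon)$ iterations, provided that its two mixing matrices are symmetric and satisfy a two-sided spectral condition. We replace these hypotheses by a stability condition that is also necessary, and we make the rate explicit. We then construct, on every connected network with $n$ agents and diameter $D$, non-symmetric mixing matrices for which the method needs $\mathcal O(D/\epsilon)$ iterations with agent-dependent step-sizes, and $\mathcal O(\sqrt{nD}/\epsilon)$ iterations with a common step-size. The first bound is optimal in terms of the diameter, and the second is optimal on paths and rings. Each agent still broadcasts one vector per iteration, with no momentum or inner loop. On a ring the complexity is $\mathcal O(n/\epsilon)$, whereas every parameter choice allowed by the earlier theorem needs $\Omega(n^2/\epsilon)$ iterations in the worst case.
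\end{abstract}

\section{INTRODUCTION}

We study the problem
\begin{align}\label{P1}
\min_{x\in\mathbb R^p}\Big\{F(x)=\sum_{i=1}^n f_i(x)\Big\},
\end{align}
in which the smooth and possibly non-convex function $f_i$ is known only to agent $i$. The $n\ge2$ agents are the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ of diameter $D$, and they communicate along its edges. We ask how many communication rounds they need to agree on an approximate stationary point of $F$.

Two groups of methods are relevant. Those in the first group alternate one gradient evaluation with one communication round. EXTRA~\cite{shi} is among the simplest: it uses two mixing matrices $W$ and $\tW$, and each agent stores two vectors and broadcasts one. Non-convex guarantees for EXTRA were obtained from its primal-dual form in~\cite{hong}, and later in~\cite{suda,qin,ou}. The last three analyses take $W$ and $\tW$ to be symmetric and commuting. Peng, Farokhi and Pu~\cite{pfp} added a second step-size $\rho$ and called the result Two-timescale EXTRA (TT-EXTRA). Their theorem gives an $\mathcal O(1/\epsilon)$ bound without commutativity, for symmetric matrices satisfying
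\begin{align}\label{band}
\frac{I+(1+1/\rho)W}{2+1/\rho}\preceq\tW\preceq\frac{I+W}{2}.
\end{align}
It does not specify how the bound depends on the network.

Methods in the second group are designed to meet the lower bounds. These have order $n/\epsilon$ on a path~\cite{sun} and $D/\epsilon$ over graphs of diameter $D$~\cite{lu}, where $\epsilon$ bounds the squared gradient norm. They are attained, in some cases up to logarithmic factors, by methods with an inner communication loop~\cite{sun,lu,adapd,ou}. Spanning trees have also been used to speed up communication, by relaying a separate message on each edge~\cite{relay} or by exchanging a gradient tracker together with the estimate~\cite{btpp}. To our knowledge, the EXTRA recursion itself was not known to attain the lower bounds. Without symmetry, it can diverge for every step-size~\cite{yuan}.

In this work we show that it does attain them, for suitable non-symmetric matrices. First, we prove convergence, with an explicit rate, for every pair of mixing matrices whose linear dynamics are conservative and stable (Theorem~\ref{thm:gen}). This contains the theorem of~\cite{pfp} over its whole parameter range. Second, we construct parameters with complexity $\mathcal O(D/\epsilon)$ on every graph (Theorem~\ref{thm:opt}). The only change to the algorithm is that the primal step-size may depend on the agent. With no change at all, the complexity is $\mathcal O(\sqrt{nD}/\epsilon)$. Third, we show that a sharper analysis of the earlier parameters could not give these rates. On paths, rings and grids, the parameters of~\cite{pfp} need $\Omega(D^2/\epsilon)$ iterations, as does every convergent commuting symmetric pair with a common step-size (Proposition~\ref{prop:barrier}).

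The construction keeps $\tW-W$ symmetric and adds to $\tW$ a pull towards the root of a spanning tree. The closest earlier idea comes from vehicle platoons. For a continuous-time chain that follows a leader, symmetric position feedback with asymmetric velocity feedback improves the stability margin from order $n^{-2}$ to order $n^{-1}$~\cite{hao}; disturbance propagation in that model is studied in~\cite{herman}. We need a discrete-time version on arbitrary trees, without a leader, and with a gain small enough to tolerate non-convex gradients in the loop. Small-gain arguments were used for strongly convex distributed problems in~\cite{diging}, and with agent-dependent step-sizes in~\cite{uncoord}.

\subsection{Notations}
Bold letters denote stacked vectors $\bx=(\bx_1,\dots,\bx_n)\in\mathbb R^{np}$, and $\one\in\mathbb R^n$ is the vector of ones. An $n\times n$ matrix $A$ acts on stacked vectors as $A\otimes I_p$. We write $\bar\bx=\frac1n\sum_i\bx_i\in\mathbb R^p$, $\tilde\bx=\bx-\one\otimes\bar\bx$ and $f(\bx)=\sum_if_i(\bx_i)$. For symmetric $A\succeq0$, we set $\langle\bx,\by\rangle_A=\langle\bx,A\by\rangle$ and $\|\bx\|_A^2=\langle\bx,\bx\rangle_A$. Superscripts count iterations. For a sequence $(\bx^r)$ and $T\le\infty$, we set $\|\bx\|_{[T]}^2=\sum_{0\le r<T}\|\bx^r\|^2$.

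\section{Two-timescale EXTRA with Asymmetric Mixing}

We measure progress by a residual that does not involve the mixing matrices.

\begin{defi}
A point $\bx$ is a first-order consensual stationary point if $\tilde\bx=0$ and $\nabla F(\bar\bx)=0$. For iterates $\bx^r$, define
\[
G^r=\Big\|\frac1n\nabla F(\bar\bx^r)\Big\|^2+\frac{l^2}{n}\|\tilde\bx^r\|^2,
\qquad T_\epsilon=\min\{r\ge0:G^r\le\epsilon\},
\]
where $l$ is the smoothness constant in Assumption~\ref{as:smooth}.
\end{defi}

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{TT-EXTRA with local step-sizes}\label{alg:tt}
\begin{algorithmic}[1]
\State Input: $\rho,\beta_1,\dots,\beta_n>0$, matrices $W,\tW\in\mathbb R^{n\times n}$, and a starting point $\bx^0$
\State Each agent $i$ broadcasts $\bx_i^0$ and sets $\by_i^0=\rho\sum_j(\tW_{ij}-W_{ij})\bx_j^0$
\For{$r=0,1,2,\dots$, at all agents $i$ in parallel}
\State $\bx_i^{r+1}=\bx_i^r-\frac1{\beta_i}\big(\nabla f_i(\bx_i^r)+\by_i^r+\rho\bx_i^r-\rho\sum_j\tW_{ij}\bx_j^r\big)$
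\State Broadcast $\bx_i^{r+1}$ to the neighbors
\State $\by_i^{r+1}=\by_i^r+\rho\sum_j(\tW_{ij}-W_{ij})\bx_j^{r+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
When all $\beta_i$ equal $\beta$, Algorithm~\ref{alg:tt} is the algorithm of~\cite{pfp}. When also $\rho=\beta$, it is EXTRA with step-size $1/\beta$.
\end{remark}

Throughout, let
\[
P=\rho(I-\tW),\qquad Q=\rho(\tW-W),\qquad B=\operatorname{diag}(\beta_i),\qquad\bar\beta=\frac1n\sum_i\beta_i .
\]
With $\bv^r=\nabla f(\bx^r)+\by^r$ and $\be^r=\nabla f(\bx^{r+1})-\nabla f(\bx^r)$, the iterates satisfy
\begin{align}\label{lin}
\bx^{r+1}=\bx^r-B^{-1}(P\bx^r+\bv^r),\qquad
\bv^{r+1}=\bv^r+Q\bx^{r+1}+\be^r .
\end{align}
We also regard~\eqref{lin} as a linear system with an arbitrary initial state $(\bx^0,\bv^0)$ and an arbitrary input $\be$. Its outputs are the disagreement $\tilde\bx^r$ and
\begin{align}\label{xi}
\bxi^r=\bx^{r+1}-\bx^r+\one\otimes\bar\bv^r/\bar\beta ,
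\end{align}
which is the deviation of the agents' steps from the common step $-\bar\bv^r/\bar\beta$.

\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable and its gradient is $l$-Lipschitz, with $l>0$.
\end{assumption}

\begin{assumption}\label{as:low}
The function $F$ is bounded below. We write $\Delta=F(\bar\bx^0)-\inf F$.
\end{assumption}

The hypothesis $f\ge0$ in~\cite{pfp} forces every $f_i$ to be bounded below. Assumption~\ref{as:low} concerns only their sum.

\begin{assumption}\label{as:mix}
The parameters have the following properties.
\begin{itemize}
\item (Locality) $W_{ij}=\tW_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent.
\item (Conservation) $W\one=\tW\one=\one$ and $\one^TW=\one^T\tW$.
\item (Stability) Every solution of~\eqref{lin} with $\be\equiv0$ satisfies $\tilde\bx^r\to0$.
\end{itemize}
\end{assumption}

\begin{defi}
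The gains $\Gamma_0$ and $\Gamma_1$ are the smallest constants such that every solution of~\eqref{lin} with zero initial state satisfies
\[
\|\tilde\bx\|_{[T]}\le\Gamma_0\|\be\|_{[T]},\qquad\|\bxi\|_{[T]}\le\Gamma_1\|\be\|_{[T]}\qquad\text{for all }T .
\]
The transient $C_0$ is the value of $\|\bxi\|_{[\infty]}+(l/\bar\beta)\|\tilde\bx\|_{[\infty]}$ for the solution with $\be\equiv0$ that starts from the initial state $(\bx^0,\bv^0)$ of the algorithm.
\end{defi}

All three numbers are finite under Assumption~\ref{as:mix}; see Lemma~\ref{le:finite}.

\subsection{Convergence analysis}

\begin{thm}\label{thm:gen}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:mix} hold and that
\begin{align}\label{theta}
\theta:=l\,\Gamma_1+\frac{l^2\Gamma_0}{\bar\beta}+\frac{l}{2\bar\beta}<1 .
\end{align}
Then Algorithm~\ref{alg:tt} has the following properties from every starting point.
\begin{itemize}
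\item (Convergence) $\tilde\bx^r\to0$ and $\nabla F(\bar\bx^r)\to0$. Hence every limit point is a first-order consensual stationary point.
\item (Explicit rate) For every $\epsilon>0$,
\begin{align}\label{rate}
\epsilon\,T_\epsilon\le\sum_{r=0}^\infty G^r\le\frac{10\,\bar\beta\,(\Delta+\bar\beta C_0^2)}{n(1-\theta)^2}.
\end{align}
\end{itemize}
\end{thm}

\begin{remark}
Given locality and conservation, stability is necessary and sufficient for convergence on all instances with small enough steps. For sufficiency, multiply $\rho$ and all $\beta_i$ by $t$. This preserves Assumption~\ref{as:mix} and divides both gains by $t$, so~\eqref{theta} holds for large $t$. For necessity, suppose that stability fails from a state $(\bx^0,\bv^0)$. Subtracting $B(\one\otimes\bar\bv^0/\bar\beta)$ from $\bv^0$ does not change $\tilde\bx^r$, so we may assume $\bar\bv^0=0$. The linear objective with $\nabla f\equiv\bv^0-Q\bx^0$ then has $F\equiv0$, and the algorithm does not reach consensus on it.
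\end{remark}

For symmetric matrices, condition~\eqref{theta} can be checked from eigenvalues.

\begin{prop}\label{prop:sym}
Let all $\beta_i$ equal $\beta$, and let $W,\tW$ be symmetric with $W\one=\tW\one=\one$. Let $\mu_P,\mu_Q$ be the smallest eigenvalues of $P,Q$ on $\one^\perp$. If
\begin{align}\label{symcond}
Q\preceq P\preceq\beta I,\qquad\mu_P\ge4l,\qquad\beta\mu_Q\ge16l^2,
\end{align}
then stability holds and $\theta\le15/16$. The hypotheses of~\cite[Theorem 2.1]{pfp} imply~\eqref{symcond}.
\end{prop}

Thus Theorem~\ref{thm:gen} covers all the parameters of~\cite{pfp}, and the lower bound in~\eqref{band} is not needed. Our main result uses the freedom to drop symmetry as well. It is stated in terms of
\[
\Phi=\frac1n\Big(l\Delta+\|\nabla f(\bx^0)\|^2\Big).
\]
If $f\ge0$ and $\tilde\bx^0=0$, then $\Phi\le3lf(\bx^0)/n$, because $\|\nabla f\|^2\le2lf$.

\begin{thm}\label{thm:opt}
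Suppose that Assumptions~\ref{as:smooth} and~\ref{as:low} hold. On every connected graph, Algorithm~\ref{alg:par} below gives two parameter choices that depend only on $\mathcal G$ and $l$, have row-stochastic $W$ and $\tW$, and satisfy Assumption~\ref{as:mix} with $\theta<1/2$. If the agents start from a common point, these choices have the following rates.
\begin{itemize}
\item (Local step-sizes) With the first choice,
\[
T_\epsilon\le8000\,(D+1)\,\frac{\Phi}{\epsilon}.
\]
\item (Common step-size) With the second choice, $\beta_1=\dots=\beta_n=\rho$ and
\[
T_\epsilon\le4000\,\sqrt{n(D+1)}\,\frac{\Phi}{\epsilon}\le4000\,n\,\frac{\Phi}{\epsilon}.
\]
\end{itemize}
\end{thm}

The numerical constants have not been optimized. Theorem~\ref{thm:gen} is proved in Section~\ref{sec:proof} and Theorem~\ref{thm:opt} in Section~\ref{sec:par}. All lemmas and propositions are proved in the appendix.

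\section{Proof of Theorem~\ref{thm:gen}}\label{sec:proof}

We compare the algorithm with gradient descent on $F/n$ with step-size $1/\bar\beta$. Denote the actual step and its deviation from that method by
\[
\bdel^r=\bx^{r+1}-\bx^r,\qquad\bom^r=\bdel^r+\one\otimes\frac{\nabla F(\bar\bx^r)}{n\bar\beta}.
\]
The matrix $\tW$ need not preserve averages, and the resulting drift of $\bar\bx^r$ is part of $\bom^r$.

\subsection{Key lemmas}

\begin{lemma}\label{le:finite}
Under Assumption~\ref{as:mix}, the numbers $\Gamma_0$, $\Gamma_1$ and $C_0$ are finite.
\end{lemma}

\begin{lemma}\label{le:descent}
Under Assumptions~\ref{as:smooth} and~\ref{as:mix}, the iterates of Algorithm~\ref{alg:tt} satisfy
\begin{align}
\|\bom^r\|&\le\|\bxi^r\|+(l/\bar\beta)\|\tilde\bx^r\|,\label{om}\\
F(\bar\bx^{r+1})-F(\bar\bx^r)&\le\bar\beta\langle\bom^r,\bdel^r\rangle-(\bar\beta-l/2)\|\bdel^r\|^2.\label{desc}
\end{align}
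\end{lemma}

\subsection{Completing the proof}
Fix a finite $T$, and put $X=\|\bdel\|_{[T]}$ and $N=\|\bxi\|_{[T]}+(l/\bar\beta)\|\tilde\bx\|_{[T]}$. The trajectory is the sum of two solutions of~\eqref{lin}: one with the given initial state and zero input, and one with zero initial state and input $\be$. Since $\|\be^r\|\le l\|\bdel^r\|$, the triangle inequality gives
\begin{align}\label{loop}
N\le C_0+\Big(\theta-\frac l{2\bar\beta}\Big)X .
\end{align}
Sum~\eqref{desc} over $r<T$, and use $\|\bom\|_{[T]}\le N$ and~\eqref{loop}. This gives
\[
-\Delta\le\bar\beta NX-(\bar\beta-l/2)X^2\le\bar\beta\big(C_0X-(1-\theta)X^2\big).
\]
Solving this quadratic inequality yields
\[
X\le\frac{C_0}{1-\theta}+\sqrt{\frac{\Delta}{\bar\beta(1-\theta)}}\le Y:=\frac{C_0+\sqrt{\Delta/\bar\beta}}{1-\theta},
\]
and then $N\le C_0+\theta Y\le Y$. Finally, $nG^r=\bar\beta^2\|\bom^r-\bdel^r\|^2+l^2\|\tilde\bx^r\|^2$, so
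\[
n\sum_{r<T}G^r\le\bar\beta^2\big((N+X)^2+N^2\big)\le5\bar\beta^2Y^2\le\frac{10\bar\beta(\Delta+\bar\beta C_0^2)}{(1-\theta)^2}.
\]
Letting $T\to\infty$ proves the second inequality in~\eqref{rate} and shows that $G^r\to0$. The first inequality holds because $G^r>\epsilon$ for $r<T_\epsilon$. \qed

\begin{remark}
The proof shows that $\bdel$ and $\tilde\bx$ are square summable. So is $\nabla f(\bx^r)+\by^r=-B\bdel^r-P\tilde\bx^r$. Hence the primal-dual residual used in~\cite{pfp} is summable too, and the rate stated there follows.
\end{remark}

\section{Parameter Selection}\label{sec:par}

By~\eqref{rate}, we should make $\bar\beta$ small while keeping $\theta$ below one. Choose a root $o\in\mathcal V$ and a breadth-first spanning tree. For agent $i$, let $\pi(i)$ be its parent, with $\pi(o)=o$, and let $d_i$ be its depth. Let $\mathcal T_i$ consist of $i$ and its descendants, and let $n_i=|\mathcal T_i|$. The number of levels is $h=1+\max_id_i\le D+1\le n$. Define the matrix $S$ by $(S\bx)_i=\bx_{\pi(i)}$.

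\begin{algorithm}[H]
\caption{Parameter selection on a spanning tree}\label{alg:par}
\begin{algorithmic}[1]
\State Set $\kappa=25l$. Set $b=\frac14$ (local step-sizes) or $b=\frac14\sqrt{h/n}$ (common step-size)
\State Set $c_i=n_i(2-d_i/h)$ and $\beta_i=\kappa\max\{h/b,\ 16bn_i\}$ for all $i$
\State Set $Q=\kappa b\,(I-S)^T\operatorname{diag}(c_i)\,(I-S)$
\State Set $P=Q+bB(I-S)$
\State Output: $(\beta_i)$, $\rho=\max_i\beta_i$, $\tW=I-P/\rho$, $W=I-(P+Q)/\rho$
\end{algorithmic}
\end{algorithm}

The matrix $Q$ is a weighted Laplacian of the tree. Taking $P=Q$ would give the classical relation $\tW=(I+W)/2$. The additional term in line 4 moves each agent a fraction $b$ of the way to its parent.

\begin{remark}
No eigenvalue has to be computed. Once a root is given, the tree, the numbers $d_i,n_i,h,n,\rho$ and a common starting point can be obtained in $\mathcal O(D)$ rounds.
\end{remark}

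Put $\sigma=b/h$ and $K=B^{-1}Q$. Let $\hat\bx=\bx-\one\otimes\sum_i\beta_i\bx_i/(n\bar\beta)$. The map $\bx\mapsto\hat\bx$ is the $B$-orthogonal projection that removes the consensual component. Define
\[
Z(\bx)=h\big(\|\bx\|_Q^2-\|S\bx\|_Q^2\big).
\]
The weights $c_i$ are chosen so that $S$ contracts $\|\cdot\|_Q$ at a rate of order $1/h$. This is part (b) of the next lemma, and it is the source of the speed-up. By comparison, symmetric averaging on a path contracts at a rate of order $1/h^2$.

\begin{lemma}\label{le:tree}
For any $b\in(0,1/4]$, the parameters defined in Algorithm~\ref{alg:par} satisfy the following, for all $\bx$.
\begin{itemize}
\item[(a)] $\min_i\beta_i\ge\kappa/\sigma$, $\bar\beta\le2\kappa/\sigma$ and $Q\preceq B/2$. The matrices $W,\tW$ are row-stochastic and have the locality and conservation properties.
\item[(b)] $\|\bx\|_Q^2\le2Z(\bx)$ and $b^2\|(I-S)\bx\|_B^2\le Z(\bx)$.
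\item[(c)] $\sigma\|\hat\bx\|_B\le\|\bx\|_Q$.
\end{itemize}
\end{lemma}

For a state $(\bx,\bv)$ of~\eqref{lin}, let $\bw=\widehat{B^{-1}\bv}$ and define
\begin{gather*}
U=\|\bx\|_Q^2+\|\bw\|_B^2,\qquad E=U-\|K\bx\|_B^2,\qquad J=\langle\bw,\bx\rangle_B-\|\bx\|_Q^2,\\
V=8E+2\sigma J .
\end{gather*}
The Lyapunov function $V$ is an energy corrected by a cross term, as in the standard treatment of a damped oscillator.

\begin{lemma}\label{le:lyap}
With the parameters of Algorithm~\ref{alg:par}, every solution of~\eqref{lin} satisfies $U^r\le V^r\le9U^r$ and
\begin{align}\label{lyap}
V^{r+1}\le V^r-\sigma U^r-\sigma\|\bxi^r\|_B^2+\frac\sigma2U^{r+1}+\frac{130}{\kappa}\|\be^r\|^2 .
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Sum~\eqref{lyap} over $r<T$. Since $V^T\ge\frac\sigma2U^T$ and $V^0\le9U^0$,
\[
\sum_{r<T}\Big(\sigma\|\bxi^r\|_B^2+\frac\sigma2U^r\Big)\le9U^0+\frac{130}\kappa\|\be\|_{[T]}^2 .
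\]
Lemma~\ref{le:tree}(a) and (c) give $\sigma\|\bxi\|_B^2\ge\kappa\|\bxi\|^2$ and $\sigma U\ge\sigma^3\|\hat\bx\|_B^2\ge\kappa\sigma^2\|\hat\bx\|^2\ge\kappa\sigma^2\|\tilde\bx\|^2$. Therefore every solution of~\eqref{lin} satisfies
\begin{align}\label{gain}
\|\bxi\|_{[T]}^2+\frac{\sigma^2}2\|\tilde\bx\|_{[T]}^2\le\frac{9U^0}\kappa+\frac{130}{\kappa^2}\|\be\|_{[T]}^2 .
\end{align}
Taking $\be\equiv0$ proves stability, so Assumption~\ref{as:mix} holds. Taking a zero initial state gives $\Gamma_1\le\sqrt{130}/\kappa$ and $\Gamma_0\le\sqrt{260}/(\kappa\sigma)$. Since $l/\bar\beta\le\sigma/25$ and $\sigma\le1/4$,
\[
\theta\le\frac{\sqrt{130}}{25}+\frac{\sqrt{260}}{625}+\frac1{200}<\frac12 .
\]
By~\eqref{gain} with $\be\equiv0$ and the Cauchy--Schwarz inequality, $C_0^2\le(1+\frac2{625})\,9U^0/\kappa\le10U^0/\kappa$. A common starting point has $Q\bx^0=0$ and $\bv^0=\nabla f(\bx^0)$. Hence $U^0\le\|B^{-1}\bv^0\|_B^2\le(\sigma/\kappa)\|\nabla f(\bx^0)\|^2$, and
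\[
\bar\beta C_0^2\le\frac{2\kappa}\sigma\cdot\frac{10}\kappa\cdot\frac\sigma\kappa\|\nabla f(\bx^0)\|^2\le\frac1l\|\nabla f(\bx^0)\|^2 .
\]
Theorem~\ref{thm:gen} now gives $\epsilon T_\epsilon\le40\bar\beta\Phi/l$. If $b=1/4$, then $\bar\beta\le2\kappa/\sigma=200lh$. If $b=\frac14\sqrt{h/n}$, then $16bn_i\le16bn=h/b$, so $\beta_i=\rho=100l\sqrt{nh}$ for all $i$. Both rates follow from $h\le D+1$.
\end{proof}

\section{Lower Bounds and Examples}

Call $\mathcal G$ \emph{$(\alpha,d)$-separated} if it contains two sets $\mathcal V_1,\mathcal V_2$, each of at least $\alpha n$ agents, at distance $d\ge2$ from each other. Every graph with $D\ge2$ is $(1/n,D)$-separated. Large paths, rings and square grids are $(1/4,d)$-separated with $d=\Omega(D)$. So is a long path with equally many leaves attached to each end.

The first proposition limits the parameter choices analyzed in earlier work.

\begin{prop}\label{prop:barrier}
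Let $\mathcal G$ be $(\alpha,d)$-separated and let all $\beta_i$ equal $\beta$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The parameters satisfy~\eqref{symcond} and locality, with $W,\tW$ as in Proposition~\ref{prop:sym}. This includes all parameters allowed by~\cite[Theorem 2.1]{pfp}.
\item[(b)] The matrices $W,\tW$ are symmetric, commute, and have the locality and conservation properties. Moreover, $\tilde\bx^r\to0$ for every starting point and every objective satisfying Assumptions~\ref{as:smooth} and~\ref{as:low}.
\end{itemize}
Then there are instances with a common starting point and arbitrarily large $\Phi/\epsilon$ on which
\[
T_\epsilon\ge\frac{2(d-1)^2}{5\ln^2(2/\alpha)}\cdot\frac\Phi\epsilon .
\]
\end{prop}

The second proposition is not new. It is the lower bound of Sun and Hong~\cite{sun}, which builds on~\cite{carmon}; see also~\cite{lu}. We repeat the argument to confirm that it applies to our quantities $G^r$ and $\Phi$. A \emph{span method} starts at zero. In each round, an agent forms linear combinations of the vectors that it and its neighbors held before that round, and of its own gradients at such combinations. Algorithm~\ref{alg:tt} started at zero is a span method.

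\begin{prop}\label{prop:lower}
Let $\mathcal G$ be $(1/4,d)$-separated. For every $\epsilon>0$ and every integer $k\ge2$, there is an instance with $\Phi\le Ck\epsilon$ on which every span method has $T_\epsilon\ge(k-1)d$. Here $C$ is an absolute constant.
\end{prop}

Hence the first rate in Theorem~\ref{thm:opt} is optimal, up to a constant, on each of the families above. The second is optimal on paths and rings, and thus in the worst case over networks of $n$ agents. Table~\ref{tab} gives two examples.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & Earlier parameters & Common step-size & Local step-sizes & Any span method\\
 & (Prop.~\ref{prop:barrier}) & (Thm.~\ref{thm:opt}) & (Thm.~\ref{thm:opt}) & (Prop.~\ref{prop:lower})\\
\hline
Path or ring & $\Omega(n^2)$ & $\mathcal O(n)$ & $\mathcal O(n)$ & $\Omega(n)$\\
\hline
Square grid & $\Omega(n)$ & $\mathcal O(n^{3/4})$ & $\mathcal O(n^{1/2})$ & $\Omega(n^{1/2})$\\
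\hline
\end{tabular}
\caption{Worst-case number of communication rounds, in units of $\Phi/\epsilon$.}\label{tab}
\end{table}

\section{CONCLUSIONS}
TT-EXTRA converges on smooth non-convex problems whenever its linear dynamics are conservative and stable and its steps are small enough. With an asymmetric choice of mixing matrices and local step-sizes, its communication complexity is optimal in terms of the diameter. This optimality concerns communication only, since methods with inner loops use fewer gradient evaluations. We also do not claim it for every individual graph: on expanders, bounds based on the spectral gap can be smaller than $D/\epsilon$. Two questions remain. One is whether a common step-size can be optimal on grids. The other is whether symmetric non-commuting pairs outside~\eqref{symcond} can give a similar speed-up.

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{le:finite}}
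By~\eqref{lin}, \eqref{xi} and $P\one=0$,
\begin{align}\label{xiid}
\tilde\bxi^r=\tilde\bx^{r+1}-\tilde\bx^r,\qquad\sum_i\beta_i\bxi_i^r=-\sum_i(P\tilde\bx^r)_i .
\end{align}
These relations determine $\bxi^r$ as a fixed linear function of $(\tilde\bx^r,\tilde\bx^{r+1})$. So both outputs tend to zero from every initial state when $\be\equiv0$. By the Jordan form, an output of a finite-dimensional linear recursion that tends to zero does so geometrically. Hence $C_0<\infty$.

The input $\be^k$ adds $(0,\be^k)$ to the state at time $k+1$. From a zero initial state, each output is therefore the convolution of $\be$ with a geometrically decaying kernel. Young's convolution inequality shows that the gains are finite. \qed

\subsection{Proof of Lemma~\ref{le:descent}}
Since $\one^TQ=0$, we have $\bar\by^r=0$ and $\bar\bv^r=\frac1n\sum_i\nabla f_i(\bx_i^r)$. Consequently
\[
\|\bom^r-\bxi^r\|=\frac{\sqrt n}{\bar\beta}\Big\|\frac1n\sum_i\big(\nabla f_i(\bar\bx^r)-\nabla f_i(\bx_i^r)\big)\Big\|\le\frac l{\bar\beta}\|\tilde\bx^r\|,
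\]
which proves~\eqref{om}. The gradient of $F$ is $nl$-Lipschitz, so
\[
F(\bar\bx^{r+1})-F(\bar\bx^r)\le\langle\nabla F(\bar\bx^r),\bar\bdel^r\rangle+\frac{nl}2\|\bar\bdel^r\|^2 .
\]
The inner product equals $\langle\one\otimes\nabla F(\bar\bx^r)/n,\bdel^r\rangle=\bar\beta\langle\bom^r-\bdel^r,\bdel^r\rangle$, and $n\|\bar\bdel^r\|^2\le\|\bdel^r\|^2$. This proves~\eqref{desc}. \qed

\subsection{Proof of Lemma~\ref{le:tree}}
Let $\operatorname{ch}(k)$ be the set of children of $k$, and put $a_k=c_k-\sum_{i\in\operatorname{ch}(k)}c_i$. The children of $k$ have depth $d_k+1\le h$, and their subtrees contain $n_k-1$ agents in total. Thus
\begin{align}\label{ak}
a_k=n_k\Big(2-\frac{d_k}h\Big)-(n_k-1)\Big(2-\frac{d_k+1}h\Big)=\frac{n_k}h+2-\frac{d_k+1}h\ge1+\frac{n_k}h .
\end{align}
Telescoping gives $c_k=\sum_{j\in\mathcal T_k}a_j$. Since $16b\le1/b$, we also have
\begin{align}\label{bk}
\kappa\le\sigma\beta_k\le\kappa\Big(1+\frac{n_k}h\Big)\le\kappa a_k .
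\end{align}
Write $\bz=(I-S)\bx$, so that $\bz_o=0$ and $\|\bx\|_Q^2=\kappa b\sum_kc_k\|\bz_k\|^2$.

(a) The bounds on $\beta_i$ and $\bar\beta$ follow from~\eqref{bk} and $\sum_kn_k=\sum_j(d_j+1)\le nh$. The diagonal of $Q$ satisfies
\[
Q_{kk}\le\kappa b\Big(c_k+\sum_{i\in\operatorname{ch}(k)}c_i\Big)\le2\kappa bc_k\le4\kappa bn_k\le\beta_k/4 .
\]
A Laplacian with non-negative weights is at most twice its diagonal in the semidefinite order, so $Q\preceq B/2$. The matrices $P$ and $P+Q$ have zero row sums. Their off-diagonal entries are non-positive and are supported on the tree, and their diagonal entries are at most $2Q_{kk}+b\beta_k\le\rho$. Hence $W$ and $\tW$ are local and row-stochastic. Together with $\one^TQ=0$, this gives conservation.

(b) Since $(I-S)S\bx=S\bz$, we have $\|S\bx\|_Q^2=\kappa b\sum_ic_i\|\bz_{\pi(i)}\|^2$. Grouping the terms by parent gives
\[
Z(\bx)=\kappa bh\sum_ka_k\|\bz_k\|^2 .
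\]
By~\eqref{ak}, $c_k\le2n_k\le2ha_k$. By~\eqref{bk}, $b^2\beta_k\le\kappa bha_k$. These prove the two inequalities.

(c) We use the standard path argument~\cite{ds}. The difference $\bx_j-\bx_o$ is the sum of $\bz_k$ over the at most $h$ agents $k$ with $j\in\mathcal T_k$. By the Cauchy--Schwarz inequality and~\eqref{bk},
\[
\|\hat\bx\|_B^2\le\sum_j\beta_j\|\bx_j-\bx_o\|^2
\le\frac{\kappa h}\sigma\sum_k\|\bz_k\|^2\sum_{j\in\mathcal T_k}a_j
=\frac{\kappa h}\sigma\sum_kc_k\|\bz_k\|^2=\frac1{\sigma^2}\|\bx\|_Q^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{le:lyap}}
We omit the index $r$, mark time $r+1$ by a superscript $+$, and write $\bz=(I-S)\bx$ and $Z=Z(\bx)$.

\emph{Bounds on $V$.} From $Q\preceq B/2$ we get
\[
\|K\bx\|_B^2=\langle\bx,K\bx\rangle_Q\le\|\bx\|_Q\|K\bx\|_Q\le\tfrac1{\sqrt2}\|\bx\|_Q\|K\bx\|_B .
\]
Thus $\|K\bx\|_B^2\le\frac12\|\bx\|_Q^2$ and $U/2\le E\le U$. By Lemma~\ref{le:tree}(c),
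\[
2\sigma|\langle\bw,\bx\rangle_B|=2\sigma|\langle\bw,\hat\bx\rangle_B|\le2\|\bw\|_B\|\bx\|_Q\le U .
\]
Also $0\le2\sigma\|\bx\|_Q^2\le U/2$. Together these give $U\le V\le9U$.

\emph{The recursion.} Let $R=I-B^{-1}P=(1-b)I-K+bS$ and $\bu=\widehat{B^{-1}\be}$. Note that $\bw=B^{-1}\bv-\one\otimes\bar\bv/\bar\beta$, and that $\widehat{K\bx}=K\bx$ because $\one^TQ=0$. So~\eqref{lin} and~\eqref{xi} become
\begin{align}\label{rec}
\bxi=-K\bx-b\bz-\bw,\qquad\bw^+=\bw+K\bx^++\bu .
\end{align}
The vector $\bx^+$ differs from $\bx+\bxi=R\bx-\bw$ by a consensual vector. Such a vector affects neither $\|\cdot\|_Q$ nor $\langle\bw,\cdot\rangle_B$.

\emph{The energy.} By~\eqref{rec},
\begin{align*}
\|\bw^+\|_B^2&\le\|\bw+K\bx^+\|_B^2+2\langle\bw^+,\bu\rangle_B\\
&=\|\bw\|_B^2+2\langle\bw,\bx^+\rangle_Q+\|K\bx^+\|_B^2+2\langle\bw^+,\bu\rangle_B .
\end{align*}
Since $\|\bx^+\|_Q^2+2\langle\bw,\bx^+\rangle_Q\le\|\bx^++\bw\|_Q^2=\|R\bx\|_Q^2$, it follows that
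\[
E^+\le\|R\bx\|_Q^2+\|\bw\|_B^2+2\langle\bw^+,\bu\rangle_B .
\]
By convexity of $\|\cdot\|_Q^2$,
\begin{align*}
\|R\bx\|_Q^2&\le(1-b)\Big\|\bx-\frac{K\bx}{1-b}\Big\|_Q^2+b\|S\bx\|_Q^2\\
&=\|\bx\|_Q^2-\sigma Z-2\|K\bx\|_B^2+\frac{\|K\bx\|_Q^2}{1-b}
\le\|\bx\|_Q^2-\sigma Z-\frac43\|K\bx\|_B^2 ,
\end{align*}
where the last step uses $Q\preceq B/2$ and $b\le1/4$. Therefore
\begin{align}\label{En}
E^+\le E-\sigma Z-\tfrac13\|K\bx\|_B^2+2\langle\bw^+,\bu\rangle_B .
\end{align}

\emph{The cross term.} Using~\eqref{rec} and $\langle K\bx^+,\bx^+\rangle_B=\|\bx^+\|_Q^2$, we obtain
\[
J^+=\langle\bw,\bx^+\rangle_B+\langle\bu,\hat\bx^+\rangle_B
=J+\|\bx\|_Q^2+\langle\bw,\bxi\rangle_B+\langle\bu,\hat\bx^+\rangle_B .
\]
Since $\bw+\bxi=-K\bx-b\bz$, Lemma~\ref{le:tree}(b) gives
\[
2\langle\bw,\bxi\rangle_B=\|K\bx+b\bz\|_B^2-\|\bw\|_B^2-\|\bxi\|_B^2\le2\|K\bx\|_B^2+2Z-\|\bw\|_B^2-\|\bxi\|_B^2 .
\]

\emph{Combination.} The last two displays and~\eqref{En} yield
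\begin{align*}
V^+-V\le{}&-6\sigma Z+2\sigma\|\bx\|_Q^2-\big(\tfrac83-2\sigma\big)\|K\bx\|_B^2-\sigma\|\bw\|_B^2-\sigma\|\bxi\|_B^2\\
&+\langle\bu,\,16\bw^++2\sigma\hat\bx^+\rangle_B .
\end{align*}
By Lemma~\ref{le:tree}(b), $6Z\ge3\|\bx\|_Q^2$, so the first line is at most $-\sigma U-\sigma\|\bxi\|_B^2$. By Lemma~\ref{le:tree}(c), the second line is at most
\[
\|\bu\|_B\big(16\|\bw^+\|_B+2\|\bx^+\|_Q\big)\le\|\bu\|_B\sqrt{260\,U^+}\le\frac\sigma2U^++\frac{130}\sigma\|\bu\|_B^2 .
\]
Finally, $\|\bu\|_B^2\le\|B^{-1}\be\|_B^2\le(\sigma/\kappa)\|\be\|^2$. This proves~\eqref{lyap}. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}
Eliminating $\bv$ from~\eqref{lin} and removing the average gives
\[
\beta(\tilde\bx^{r+2}-2\tilde\bx^{r+1}+\tilde\bx^r)+P(\tilde\bx^{r+1}-\tilde\bx^r)+Q\tilde\bx^{r+1}=-\tilde\be^r .
\]
Since $\one^TP=0$, \eqref{xiid} gives $\bxi^r=\tilde\bx^{r+1}-\tilde\bx^r$. Consider $M(\zeta)=\beta(\zeta-1)^2I+(\zeta-1)P+\zeta Q$ on the complexification of $\one^\perp$. For a unit vector $u$ in this space, put $s=u^*Pu$, $q=u^*Qu$ and
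\[
m=u^*M(\zeta)u=\beta(\zeta-1)^2+s(\zeta-1)+q\zeta .
\]
Then $0<q\le s\le\beta$ and $\|M(\zeta)u\|\ge|m|$. If $|\zeta|\ge1$ and $\zeta\ne1$, then $\operatorname{Re}(1-1/\zeta)\ge0$ and $\operatorname{Re}\frac1{\zeta-1}\ge-\frac12$. Hence
\[
\operatorname{Re}\frac m{\zeta(\zeta-1)}=\operatorname{Re}\Big[(\beta-s)\Big(1-\frac1\zeta\Big)+s+\frac q{\zeta-1}\Big]\ge\frac s2 ,
\]
and so $|m|\ge s|\zeta-1|/2$. At $\zeta=1$ we have $m=q>0$. Thus $M(\zeta)$ is invertible for $|\zeta|\ge1$, which proves stability.

By causality and Parseval's identity, $\Gamma_0$ and $\Gamma_1$ are at most the maxima of $\|M(\zeta)^{-1}\|$ and $\|(\zeta-1)M(\zeta)^{-1}\|$ on $|\zeta|=1$. In particular, $\Gamma_1\le2/\mu_P$. On that circle,
\[
\mu_Q\le q\le|m|+s|\zeta-1|+\beta|\zeta-1|^2\le3|m|+\frac{4\beta}{\mu_P^2}|m|^2 .
\]
Solving for $1/|m|$ gives $\Gamma_0\le3/\mu_Q+2\sqrt{\beta/\mu_Q}/\mu_P$. Since $\beta\ge\mu_P\ge4l$,
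\[
\theta\le\frac{2l}{\mu_P}+\frac{3l^2}{\beta\mu_Q}+\frac{2l^2}{\mu_P\sqrt{\beta\mu_Q}}+\frac l{2\beta}\le\frac12+\frac3{16}+\frac18+\frac18=\frac{15}{16}.
\]

For the last claim, let $\gamma=1-\lambda_2(W)>0$, where $\lambda_2$ is the second largest eigenvalue. The hypotheses of~\cite[Theorem 2.1]{pfp} include symmetry, $W\one=\tW\one=\one$, condition~\eqref{band}, and
\[
\rho>\frac{8l+\sqrt{64l^2+16l\gamma}}{2\gamma},\qquad\beta>(\rho+1)\lambda_{\max}(\tW-W)+1 .
\]
Condition~\eqref{band} can be rewritten as $Q\preceq P\preceq(\rho+1)(\tW-W)$, so $P\preceq\beta I$. It also gives $Q\succeq\frac{\rho^2}{1+2\rho}(I-W)$, while the bound on $\rho$ says that $\rho^2\gamma>4l(1+2\rho)$. Hence $\beta\ge\mu_P\ge\mu_Q>4l$, and~\eqref{symcond} holds. \qed

\subsection{Proof of Proposition~\ref{prop:barrier}}
We take $p=1$.

\emph{The spectrum of $P$ on $\one^\perp$ lies in $[l,2\beta]$.} In case (a) this follows from~\eqref{symcond}. In case (b), let $u\perp\one$ be a common real eigenvector, with $Pu=su$ and $Qu=qu$. Take $f_i(x)=-\eta x^2/2+\nu u_ix$ and $\bx^0=t_0u$. Then $\bx^r=t_ru$, where $(t_r)$ obeys the recurrence with characteristic polynomial
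\[
m_\eta(\zeta)=\beta(\zeta-1)^2+(s-\eta)(\zeta-1)+q\zeta .
\]
For $\eta=0$ we have $F\equiv0$, and varying $t_0$ and $\nu$ produces every pair $(t_0,t_1)$. So both roots of $m_0$ lie in the open unit disk. It follows that $|m_0(0)|<\beta$ and $m_0(\pm1)>0$, which give $0<s<2\beta$ and $0<q<4\beta$.

Suppose that $s\le l$, and take $\eta=s$, $\nu=0$ and $t_0=1$. The roots of $m_s$ are distinct and have modulus one, so $(t_r)$ is bounded and does not tend to zero. Outside an interval containing all the iterates, continue each $f_i$ as a $C^1$ function with second derivative $l$. The iterates are unchanged, and Assumptions~\ref{as:smooth} and~\ref{as:low} now hold. This contradicts (b), so $s>l$.

\emph{A lower bound on $\beta$.} We use the Chebyshev argument of~\cite{cfm}. The rescaled Chebyshev polynomial $\chi$ of degree $d-1$ satisfies $\chi(0)=1$ and
\[
|\chi|\le\tau:=2\exp\big(-(d-1)\sqrt{2l/\beta}\big)\quad\text{on }[l,2\beta].
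\]
Let $\one_1,\one_2$ be the indicator vectors of $\mathcal V_1,\mathcal V_2$. By locality, and then by the spectral theorem,
\[
0=\one_1^T\chi(P)\one_2\ge\frac{|\mathcal V_1||\mathcal V_2|}n-\tau\sqrt{|\mathcal V_1||\mathcal V_2|}.
\]
Thus $\tau\ge\alpha$, that is, $\beta\ge2l(d-1)^2/\ln^2(2/\alpha)$.

\emph{A slow instance.} Let $g=\sqrt{2\epsilon}$. Give every agent the function equal to $lx^2/2$ for $|x|\le g/l$ and to $g|x|-g^2/(2l)$ elsewhere. Start all agents at $g/l+kg/\beta$, where $k\ge\beta/l$ is an integer. The agents stay in consensus and perform gradient descent with step-size $1/\beta$. Hence $G^r=2\epsilon$ for $r\le k$, while $\Phi=\epsilon(3+2kl/\beta)\le5\epsilon kl/\beta$. So $T_\epsilon>k\ge\beta\Phi/(5l\epsilon)$, and the lower bound on $\beta$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
After discarding agents from the two sets, we may assume $|\mathcal V_1|=|\mathcal V_2|\ge n/4$, with distance at least $d$. Following~\cite{sun}, let $\psi(t)=1-e^{-t^2}$ for $t>0$, $\psi(t)=0$ for $t\le0$, and $\phi(t)=4\arctan t+2\pi$. For $x\in\mathbb R^k$, with the convention $x_0=1$, set
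\[
\Theta_j(x)=\psi(-x_{j-1})\phi(-x_j)-\psi(x_{j-1})\phi(x_j),\qquad1\le j\le k .
\]
Let $H_1$ and $H_2$ be the sums of $\Theta_j$ over odd and even $j$, respectively. The terms of each sum involve disjoint coordinates, so $\nabla H_1$ and $\nabla H_2$ are $L_0$-Lipschitz for an absolute constant $L_0$. Let $\mu=4L_0\sqrt\epsilon/l$. Put $f_i(x)=(l\mu^2/L_0)H_s(x/\mu)$ for $i\in\mathcal V_s$, $s=1,2$, and $f_i=0$ for the other agents. Assumptions~\ref{as:smooth} and~\ref{as:low} hold. Since $|\Theta_j|\le4\pi$ and $\|\nabla H_s(0)\|\le4$, we have $\Phi\le Ck\epsilon$.

All partial derivatives of every $\Theta_j$ are non-positive. If $x_k=0$, then the first $j$ with $|x_j|<1$ satisfies $\partial_j\Theta_j(x)\le-\psi(1)\phi'(1)<-1$. Hence $\|\nabla F(x)/n\|>l\mu/(4L_0)=\sqrt\epsilon$ whenever $x_k=0$.

Finally, $\nabla\Theta_j(x)=0$ when $x_{j-1}=0$. So for $j\ge2$, a non-zero coordinate $j$ can originate only at an agent that holds $\Theta_j$ and has received a non-zero coordinate $j-1$. That coordinate originates in the other set and needs at least $d$ rounds to arrive. Coordinate $k$ is therefore zero at all agents before round $(k-1)d$, and $T_\epsilon\ge(k-1)d$. \qed

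\end{document}
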